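# Optimal Hypothesis Sets for $\mathcal H$-Consistency Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Mohri, and Zhong [2023a] express $\mathcal H$-consistency bounds through an error transformation, which they study for complete and for bounded hypothesis sets. For the logistic loss, the best transformation they obtain is that of complete sets, about $t^2/2$. Which hypothesis set has the best transformation? We answer this question for hypothesis sets whose attainable scores form a convex set. With $n\ge3$ classes, complete sets are not optimal. We determine the optimal transformation up to universal constants for all $n$ and $t$. Over symmetric sets, we determine it up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $t$. It behaves as $nt^2/4$ near zero, as $\frac{1-\alpha}{\alpha}t$ at $t=n^{-\alpha}$, and as $\frac12\log n$ at $t=1$. It is attained asymptotically by explicit polytopes of Zipf logits. On one of them, the unmodified logistic loss satisfies a linear bound with constant one and additive term $3/\sqrt{2n}$, and no convex set improves the order of this term. The proofs rest on an equivalence between consistency bounds and closure under Perceptron updates, which turns the problem into a cup game. We also find the optimal constant near zero for other comp-sum losses and for constrained losses. For the latter, the choice of hypothesis set gains almost nothing.

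## 1 Introduction

An $\mathcal H$-consistency bound controls the zero-one estimation error of a predictor by its surrogate estimation error [Awasthi et al., 2022a,b]. Its strength is measured by an error transformation $\mathcal T$: the larger $\mathcal T$, the better the guarantee. Unlike an excess error bound, it depends on both the loss and the hypothesis set.

The dependence on the loss has been used extensively to compare and design surrogates. The hypothesis set is usually taken as given, and restricting it appears to be a cost. For the logistic loss, complete hypothesis sets have the transformation
$$\tfrac{1+t}{2}\log(1+t)+\tfrac{1-t}{2}\log(1-t)\sim t^2/2,$$
and the transformation stated for bounded scores by Mao et al. [2023a, Theorem 6] never exceeds it. Can a restriction improve the bound? If so, what is the best bound that any hypothesis set can have?

Some convexity is needed for the question to be meaningful. If the only score vectors allowed are $\lambda e_1,\dots,\lambda e_n$, the logistic loss is an affine function of the zero-one loss, and $\mathcal T(t)=\lambda t$ is arbitrarily large. We therefore require the scores attainable at each input to form a convex set. This holds for every convex hypothesis set, and for the complete and bounded sets of Mao et al. [2023a].

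Our main result is that the best transformation for the logistic loss with $n$ classes is, up to universal constants,
$$\frac{t}{\log(2/t)}\,\log\big(1+nt\log(2/t)\big).\tag{1}$$
We also find its exact asymptotic form over symmetric sets, and construct sets that attain it. Near zero, the gain over complete sets is exactly a factor $n/2$. The quadratic behavior of the optimum is confined to $t\lesssim1/(n\log n)$.

**Previous work.** Transformations for given losses and hypothesis sets were derived by Awasthi et al. [2022a,b], Zheng et al. [2023] and Mao et al. [2023a,b]. They extend the calibration functions of Bartlett et al. [2006] and Steinwart [2007]. Pires and Szepesvári [2016] compute calibration functions for several fixed score sets. To our knowledge, the transformation has not previously been optimized over the hypothesis set.

**Structure of this paper.** Section 2 states the problem and Section 3 discusses the closest results. Section 4 treats the logistic loss, and Section 5 other comp-sum losses and constrained losses. The longer proofs are in the appendices.

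## 2 Preliminaries

Let $\mathcal Y=\{1,\dots,n\}$ with $n\ge2$, and let $\Delta$ be the probability simplex over $\mathcal Y$. For $u\in\mathbb R^n$, the prediction $\hat u$ is the index of the largest coordinate, with ties broken toward the highest index. We write $u(S)=\sum_{i\in S}u_i$ and $s_y(u)=e^{u_y}/\sum_ie^{u_i}$. Inequalities between vectors are coordinatewise. The harmonic numbers are $H_k=\sum_{i=1}^k1/i$, with $H_0=0$.

The *score set* of a hypothesis set $\mathcal H$ at an input $x$ is $K_x=\{h(x,\cdot):h\in\mathcal H\}$. A set $K\subseteq\mathbb R^n$ is *admissible* if it is convex and every label is predicted by some $u\in K$. It need not be closed or bounded. It is *symmetric* if it is invariant under permutations of the coordinates.

For a loss $\ell(u,y)\ge0$ and $p\in\Delta$, let $\mathcal C_p(u)=\sum_yp_y\ell(u,y)$ and $\mathcal C_p^*(K)=\inf_{u\in K}\mathcal C_p(u)$. Given a distribution with conditional probabilities $p(x)$, let $\mathcal R_\ell(h)$ be the expected loss of $h$ and $\mathcal R^*_\ell(\mathcal H)$ its infimum over $\mathcal H$. The minimizability gap is $\mathcal M_\ell(\mathcal H)=\mathcal R_\ell^*(\mathcal H)-\mathbb E_x[\mathcal C^*_{p(x)}(K_x)]$. We abbreviate
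$$\mathcal E_\ell(h)=\mathcal R_\ell(h)-\mathcal R^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E_x\big[\mathcal C_{p(x)}(h(x,\cdot))-\mathcal C^*_{p(x)}(K_x)\big].$$
When the score sets are admissible, $\mathcal E_{0-1}(h)$ is the excess of the zero-one error over the Bayes error. An $\mathcal H$-consistency bound is an inequality
$$\mathcal T\big(\mathcal E_{0-1}(h)\big)\le\mathcal E_\ell(h)\quad\text{for all }h\in\mathcal H\text{ and all distributions}.\tag{2}$$

We call a pair $(c,\epsilon)$ of non-negative numbers *valid* for an admissible set $K$ if
$$c\,\big(\max_yp_y-p_{\hat u}\big)\le\mathcal C_p(u)-\mathcal C^*_p(K)+\epsilon\quad\text{for all }u\in K,\ p\in\Delta.\tag{3}$$
The *error transformation* of $K$ is
$$\mathcal T_K(t)=\sup\{ct-\epsilon:(c,\epsilon)\text{ valid for }K\},\qquad t\in[0,1].$$
It is convex and non-decreasing, with $\mathcal T_K(0)=0$. The following standard argument shows that it is the best convex function in (2).

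**Lemma 1.** *Assume that every $K_x$ is admissible. If $K_x=K$ for all $x$, then (2) holds with $\mathcal T=\mathcal T_K$. Conversely, if (2) holds for a non-decreasing, lower semicontinuous, convex $\mathcal T$, then $\mathcal T\le\mathcal T_{K_x}$ for every $x$.*

*Proof.* For the first claim, take expectations in (3). For the second, $\mathcal T$ is the supremum of its affine minorants $ct-\epsilon$ with $c\ge0$. Applying (2) to distributions concentrated at $x$ gives (3) for each of them, and (3) forces $\epsilon\ge0$. $\square$

The best bounds that a hypothesis set can have are therefore described by
$$\mathcal T_n^{\rm all}(t)=\sup_{K\text{ admissible}}\mathcal T_K(t),\qquad\mathcal T_n^{\rm sym}(t)=\sup_{K\text{ symmetric, admissible}}\mathcal T_K(t).$$
Every admissible $K$ occurs as a score set. For example, given features $\phi_1,\dots,\phi_d\ge0$ with sum one, the convex family $\{x\mapsto\sum_j\phi_j(x)v_j:v_j\in K\}$ has $K_x=K$ for all $x$.

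## 3 Comparison with previous work

For symmetric and complete hypothesis sets, Mao et al. [2024] prove that smooth comp-sum and constrained losses have $\mathcal T(t)=\Theta(t^2)$. Frongillo and Waggoner [2021] and Bao and Takatsu [2024] prove related square-root barriers. These results concern $t\to0$ with $n$ fixed. We show that, for the logistic loss, the exponent cannot be improved by any admissible set in that limit. However, both the constant and the range of $t$ in which the quadratic behavior holds depend strongly on the set.

Linear bounds for smooth convex surrogates were obtained by Cao et al. [2025], with convolutional Fenchel–Young losses and a dedicated link, and by Mohri and Zhong [2026], with linear-core losses. Those bounds have no additive term, but they require a new loss. We keep the logistic loss and the argmax rule, and prove matching upper and lower bounds.

The closest precedent for our question is the work of Osokin et al. [2017]. They show that confining scores to a linear subspace improves the calibration function of the quadratic surrogate for structured target losses. Blondel [2019] uses projections onto polytopes for a related purpose. In both, the restriction reflects the structure of the target. Here the target is the plain zero-one loss, and the restriction is the unknown.

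Our proofs borrow two ideas from the *cup game* of scheduling theory, in which one player pours water into cups and the other drains the fullest one. The first is the harmonic invariant on the average of the $k$ fullest cups. The second is the strategy of filling a shrinking set of cups evenly. See Dietz and Sleator [1987], Adler et al. [2003], and the account of Kuszmaul [2020]. We prove the versions that we need.

## 4 Logistic loss

In this section, $\ell(u,y)=\ell_{\log}(u,y)=-\log s_y(u)$.

### 4.1 The optimal error transformation

For $t\in(0,1]$, define
$$\kappa(t)=\max_{N\ge1}\frac{t-\frac1{2N}}{H_N},\qquad L(t)=\frac t{\kappa(t)},\qquad\Psi_n(t)=\max_{c\ge0}\Big\{ct-\frac{c^2}{n}e^{cL(t)}\Big\},$$
where $N$ ranges over the integers. We have $\kappa(1)=\frac12$, and $L(t)\sim\log(1/t)$ as $t\to0$.

**Theorem 2 (optimal error transformation).**

1. *As $n\to\infty$, $\mathcal T_n^{\rm sym}(t)/\Psi_n(t)\to1$ uniformly in $t\in(0,1]$.*
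2. *As $n\to\infty$ and $t\to0$, at any relative speed, $\mathcal T^{\rm all}_n(t)/\Psi_n(t)\to1$.*
3. *For every fixed $n\ge2$, $\mathcal T^{\rm sym}_n(t)\sim\mathcal T^{\rm all}_n(t)\sim nt^2/4$ as $t\to0$.*
4. *For all $n\ge2$ and $t\in(0,1]$, both $\mathcal T_n^{\rm sym}(t)$ and $\mathcal T_n^{\rm all}(t)$ are within universal constant factors of (1).*

The proof is in Appendix A.3. Table 1 lists the main regimes.

**Table 1:** Asymptotic error transformation of the logistic loss as $n\to\infty$.

| $t$ | $o\big(\frac1{n\log n}\big)$ | $\frac1n$ | $n^{-\alpha}$, $0<\alpha<1$ | fixed |
|---|---|---|---|---|
| Complete sets | $t^2/2$ | $t^2/2$ | $t^2/2$ | at most $\log2$ |
| Optimum $\mathcal T^{\rm sym}_n$ | $nt^2/4$ | $t\,\frac{\log\log n}{\log n}$ | $\frac{1-\alpha}\alpha\,t$ | $\kappa(t)\log n$ |

### 4.2 Characterization of $\mathcal H$-consistency bounds

The Perceptron update with step $c$ and label $y$ adds $c(e_y-e_{\hat u})$ to $u$. The next result says that $(c,\epsilon)$ is valid exactly when $K$ is closed under this update, up to a loss of $\epsilon$ in each log-probability.

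**Theorem 3 (characterization).** *Let $K$ be admissible. A pair $(c,\epsilon)$ is valid for $K$ if and only if, for all $u\in K$, $q\in\Delta$ and $\delta>0$, there is $v\in K$ with*
$$\log s(v)\ge\log s(u)+c\,(q-e_{\hat u})-(\epsilon+\delta)\mathbf 1.\tag{4}$$
*It suffices to check (4) for $q\in\{e_1,\dots,e_n\}$.*

*Proof.* Assume (4) for the vertices of $\Delta$. Given $p$, take $q=e_y$ with $p_y$ maximal, and take the inner product of (4) with $p$. Letting $\delta\to0$ gives (3).

Conversely, let $D=\{z:z\le\log s(v)\text{ for some }v\in K\}$. This set is convex, since each $\log s_y$ is concave. Let $z$ be the right side of (4), and suppose that $z\notin D$. Then some $p\ne0$ satisfies $\langle p,z\rangle\ge\sup_{z'\in D}\langle p,z'\rangle$. Since $D$ is downward closed, $p\ge0$, and we may assume that $p\in\Delta$. The supremum is $-\mathcal C^*_p(K)$. Hence
$$c\,(\langle p,q\rangle-p_{\hat u})\ge\mathcal C_p(u)-\mathcal C_p^*(K)+\epsilon+\delta,$$
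which contradicts (3). $\square$

In cup game terms, (4) pours an amount $c$ according to $q$, drains $c$ from the fullest cup, and lets every cup leak $\epsilon$. The probabilities must still sum to one afterwards, and this is costly when two labels tie at a high probability. A good score set must therefore absorb all updates while keeping its ties low.

### 4.3 Zipf score sets

We use two families of symmetric polytopes, with a parameter $c>0$.

**A. The Zipf permutohedron.** Let
$$Z_c=\big\{u:\ u(\mathcal Y)=0,\ \ u(S)\le c\,|S|\,(H_{n-1}-H_{|S|-1})\text{ for all }S\ne\emptyset\big\}.$$

**B. The truncated Zipf set.** For an integer $N\ge1$, let
$$w_1=cH_N,\qquad w_k=c\sum_{i=k}^N\Big(\frac1i-\frac1N\Big)\ \ (2\le k\le N),\qquad w_k=0\ \ (k>N),$$
and
$$Z_{c,N}=\big\{u\ge0:\ u(S)\le w_1+\dots+w_{|S|}\text{ for all }S\neq\emptyset\big\}.$$
For $k\le N$ we have $w_k=c\log(N/k)+O(c)$. The leading softmax probabilities of $w$ thus follow a Zipf law of exponent $c$, up to constant factors.

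**Theorem 4 (bounds for Zipf score sets).** *Both sets are symmetric and admissible. The pair $(c,\epsilon)$ is valid*

1. *for $Z_c$, with $\epsilon=c^2e^{cH_{n-1}}/n$;*
2. *for $Z_{c,N}$, with $\epsilon=\frac c{2N}+\frac{e^{cH_N}-1}{n}$.*

The proof is in Appendix A.1.

### 4.4 Limits for all convex score sets

Let $t_m=(1+H_m)/(2m)$. This sequence decreases from $t_1=1$ to $0$.

**Theorem 5 (upper bounds).** *Let $K$ be admissible.*

1. *$\mathcal T_K(t)\le t\log n$ for all $t\in[0,1]$.*
2. *If $(c,\epsilon)$ is valid, $1\le m\le n-1$ and $(m+1)\epsilon<c$, then $n\epsilon\ge c^2e^{c(H_m-2)}$.*
3. *If $K$ is symmetric, then $\mathcal T_K(t)\le\kappa(t)\log n+\log3$ for all $t\in[t_{n-1},1]$.*

The proof is in Appendix A.2. Theorems 4 and 5 determine how close the logistic loss can come to a linear bound.

**Corollary 6 (linear bounds).** *For fixed $c>0$, the infimum of the $\epsilon$ for which $(c,\epsilon)$ is valid for some admissible set is $\Theta(n^{-1/(1+c)})$. In particular, let $2N$ be the largest power of two not exceeding $\sqrt{2n}$, and let $K_x=Z_{1,N}$ for all $x$. Then, for all $h\in\mathcal H$ and all distributions,*
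$$\mathcal R_{\ell_{0-1}}(h)-\mathcal R^*_{\ell_{0-1}}(\mathcal H)+\mathcal M_{\ell_{0-1}}(\mathcal H)\le\mathcal R_{\ell_{\log}}(h)-\mathcal R^*_{\ell_{\log}}(\mathcal H)+\mathcal M_{\ell_{\log}}(\mathcal H)+\frac3{\sqrt{2n}}.$$
*No admissible score set allows an additive term smaller than $e^{-2}/\sqrt n$.*

For example, a surrogate error $\mathcal E_{\ell_{\log}}(h)$ of order $n^{-1/2}$ gives a zero-one excess error of order at most $n^{-1/2}$. The tight bound for complete sets gives $n^{-1/4}$.

The optimal set depends on the target accuracy $t$, and this cannot be avoided.

**Corollary 7 (no uniformly optimal set).** *For every $\gamma>0$ and all sufficiently large $n$, no admissible $K$ satisfies $\mathcal T_K\ge\gamma\,\mathcal T_n^{\rm sym}$ on all of $(0,1]$.*

Both corollaries are proved in Appendix A.4.

## 5 Comp-sum and constrained losses

We now consider the two families studied by Mao et al. [2023a]: comp-sum losses $\Phi(s_y(u))$ and constrained losses $\sum_{i\ne y}\Phi(-u_i)$. We take score sets inside $V=\{u:u(\mathcal Y)=0\}$. This is part of the definition of a constrained loss. For a comp-sum loss it entails no loss of generality, since the loss is invariant under shifts.

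**Theorem 8 (optimal constants near zero).** *Fix $n\ge2$, and let $\Phi$ be non-negative and convex.*

1. *For a comp-sum loss, assume that $\Phi$ is $C^2$ near $\frac1n$ and $0<\Phi''(\frac1n)\le-n\Phi'(\frac1n)$. Then*
$$\lim_{t\to0}\frac{\mathcal T_n^{\rm sym}(t)}{t^2}=\frac{n\,\Phi'(1/n)^2}{4\,\Phi''(1/n)}.$$
2. *For a constrained loss, assume that $\Phi$ is $C^2$ near $0$ and $\Phi'(0)<0<\Phi''(0)$. Then*
$$\lim_{t\to0}\frac{\mathcal T_n^{\rm sym}(t)}{t^2}=\frac n{n-1}\cdot\frac{\Phi'(0)^2}{4\,\Phi''(0)}.$$

The proof is in Appendix B. Table 2 compares these constants with the bounds for complete sets in Mao et al. [2023a, Tables 1 and 2]. Each comp-sum bound can be improved by a factor of order $n$. The constrained bounds can be improved only by the factor $n/(n-1)$.

**Table 2:** Coefficient of $t^2$ as $t\to0$.

| Loss | Bound for complete sets | Optimum over symmetric sets |
|---|---|---|
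| Comp-sum, $-\log u$ | $\frac12$ | $\frac n4$ |
| Comp-sum, $\frac1q(1-u^q)$, $0<q<1$ | $\frac1{2(1-q)n^q}$ | $\frac{n^{1-q}}{4(1-q)}$ |
| Comp-sum, $(1-u)^2$ | $\frac14$ | $\frac{(n-1)^2}{2n}$ |
| Constrained exponential | $\frac14$ | $\frac n{4(n-1)}$ |
| Constrained square or squared hinge | $\frac12$ | $\frac n{2(n-1)}$ |

## 6 Discussion

Changing the hypothesis set also changes the minimizability gap, so a larger transformation does not by itself imply a better learning algorithm. For Zipf sets, the gap is small under a condition on rankings alone.

Let $K_x=Z_{c,N}$. Suppose that $\mathcal H$ contains a hypothesis whose scores at each $x$ are $w_1,\dots,w_n$, arranged in the order of $p(x)$. Every $u\in Z_{c,N}$ satisfies $\sum_ie^{u_i}\ge n$. By summation by parts, it also satisfies $\langle p,u\rangle\le\sum_kw_kp_{(k)}$, where $p_{(1)}\ge\dots\ge p_{(n)}$ are the sorted probabilities. Hence
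$$\mathcal M_{\ell_{\log}}(\mathcal H)\le\log\Big(\frac1n\sum_{k=1}^ne^{w_k}\Big).$$
For the set of Corollary 6, we have $e^{w_1}\le2N+1$ and $e^{w_k}\le N/(k-1)$ for $2\le k\le N$. The gap is then $O(n^{-1/2}\log n)$. The hypothesis set only needs to rank the top $N$ labels, and need not represent their probabilities.

The price is that the softmax outputs are no longer estimates of the conditional probabilities. By Lemma 10 below, this is inherent: a set that can represent two labels of probability $\frac12$ each has $\limsup_{t\to0}\mathcal T_K(t)/t^2\le\frac12$.

## 7 Conclusion

We determined the best $\mathcal H$-consistency bound that the logistic loss admits over convex score sets, and constructed bounded sets that attain it asymptotically. One constant remains open. For fixed $t$ and $n\to\infty$, we know $\mathcal T_n^{\rm all}(t)$ only up to a universal factor, and we do not know whether non-symmetric sets can exceed $(1+o(1))\kappa(t)\log n$.

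## A Proofs for the logistic loss

### A.1 Bounds for Zipf score sets (Theorem 4)

The following lemma is the cup game invariant, with a leak $\eta$ added.

**Lemma 9.** *Let $c>0$ and $\eta\ge0$, and let $r_k\ge r_{k+1}+c/k-\eta$ for $1\le k<n$. If $u(S)\le|S|\,r_{|S|}$ for all $S\ne\emptyset$, then the same inequalities hold for $u'=u+c(e_y-e_{\hat u})-\eta\mathbf 1$, for every $y$.*

*Proof.* Let $|S|=k$. If $\hat u\in S$, then $u'(S)\le u(S)$. Otherwise $k<n$. Adding a largest coordinate does not lower an average, so
$$\frac{u(S)}k\le\frac{u(S\cup\{\hat u\})}{k+1}\le r_{k+1}.$$
Thus $u'(S)\le kr_{k+1}+c-k\eta\le kr_k$. $\square$

*Proof of Theorem 4.* Both sets are convex and symmetric. The set $Z_c$ contains a neighborhood of $0$ in the hyperplane $u(\mathcal Y)=0$, and $Z_{c,N}$ contains each $w_1e_y$. Both are therefore admissible. We check (4) for $q=e_y$. If $y=\hat u$, we can take $v=u$, so assume that $y\ne j:=\hat u$.

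*Part 1.* Apply Lemma 9 with $\eta=0$ and $r_k=c(H_{n-1}-H_{k-1})$. It shows that $v=u+c(e_y-e_j)\in Z_c$. Since $u_y\le u_j$, we have $u_y\le r_2$. Since $u(\mathcal Y)=0$, we have $\sum_ie^{u_i}\ge n$. Writing $s=s(u)$ and using $s_y\le s_j$,
$$\frac{\sum_ie^{v_i}}{\sum_ie^{u_i}}-1=s_y(e^c-1)-s_j(1-e^{-c})\le s_y\,e^c(1-e^{-c})^2\le\frac{c^2e^{r_2+c}}n=\epsilon.$$
As $\log(1+\epsilon)\le\epsilon$, this gives (4).

*Part 2.* Let $\eta=c/(2N)$, and set
$$r_k=c(H_N-H_{k-1})+(k-1)\eta\ \ (k\le N),\qquad r_k=\frac{c(N+1)}{2k}\ \ (k\ge N).$$
The two formulas agree at $k=N$. We have $r_1=w_1$ and $kr_k-(k-1)r_{k-1}=w_k$ for $k\ge2$. Hence $kr_k=w_1+\dots+w_k$, which is non-decreasing in $k$.

For $k<N$, we have $r_k-r_{k+1}=c/k-\eta$. For $k\ge N$,
$$r_k-r_{k+1}-\Big(\frac ck-\eta\Big)=\frac{c\,(k-N)(k-N+1)}{2Nk(k+1)}\ge0.$$
So Lemma 9 applies to $u'=u+c(e_y-e_j)-\eta\mathbf 1$.

Let $v=\max(u',0)$. For any $S$, we have $v(S)=u'(S^+)$, where $S^+=\{i\in S:u'_i>0\}$. Since $kr_k$ is non-negative and non-decreasing, $v(S)\le|S|r_{|S|}$. Thus $v\in Z_{c,N}$.

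Finally, $v_i\le u_i$ for $i\ne y$, while $v_y\le cH_N$ and $u\ge0$. Therefore
$$\frac{\sum_ie^{v_i}}{\sum_ie^{u_i}}\le1+\frac{e^{cH_N}-1}n.$$
Together with $v\ge u'$, this gives (4). $\square$

### A.2 Upper bounds (Theorem 5)

Let $P$ be the closure of $s(K)$ in $\Delta$. For a non-empty set $S$ of labels, define
$$\sigma_S=\max_{s\in P}\min_{i\in S}s_i>0.$$

**Lemma 10 (ties).** *Let $K$ be admissible and let $(c,\epsilon)$ be valid.*

1. *If $2\epsilon<c$ and $|S|=2$, then $\sigma_S\ge1/n$ and $e^\epsilon\ge1+2\sigma_S(\cosh c-1)$.*
2. *If $1\le m\le n-1$ and $(m+1)\epsilon<c$, then some $S$ with $|S|=2$ satisfies $n\sigma_S\ge e^{c(H_m-1)-(m-1)\epsilon}$.*
3. *There is a universal constant $c_0$ such that, for $t\le\frac12$ and $|S|=2$,*
$$\mathcal T_K(t)\le\frac{e^{c_0t}\,t^2}{4\max\{\sigma_S,1/n\}}.$$

*Proof.* Each $s\in P$ is the limit of a sequence $s(u^k)$ with $u^k\in K$ and a constant prediction $j=j(s)$. The coordinate $s_j$ is then maximal. For $\lambda\in(0,1]$, the pair $(\lambda c,\lambda\epsilon)$ is valid, since conditional regrets are non-negative. By Theorem 3 and compactness, for every $q\in\Delta$ there is $s'\in P$ with
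$$s'_i\ge s_i\exp\big(\lambda c\,(q_i-\mathbb 1_{i=j})-\lambda\epsilon\big)\quad\text{for all }i.\tag{5}$$

Assume that $|S|\epsilon<c$, let $s$ attain $\sigma_S$, and let $j=j(s)$. We claim that $j\in S$ and $s_j=\sigma_S$. Suppose not, and apply (5) with $q$ uniform on $S$. Then $s'_i>\sigma_S$ for all $i\in S\setminus\{j\}$. If $j\in S$, then $s_j>\sigma_S$, so $s'_j>\sigma_S$ as well for small $\lambda$. This contradicts the definition of $\sigma_S$ and proves the claim. Since $s_j$ is maximal,
$$s_i=\sigma_S\ge1/n\quad\text{for all }i\in S.\tag{6}$$

*Part 1.* Write $S=\{i,j\}$. Take $\lambda=1$ and $q=e_i$ in (5), and sum over all labels. By (6), we get $1\ge e^{-\epsilon}\big(1+\sigma_S(e^c+e^{-c}-2)\big)$.

*Part 2.* Let $|S|=k+1\le m+1$. Take $\lambda=1$ and $q$ uniform on $S\setminus\{j\}$ in (5). This gives $\sigma_{S\setminus\{j\}}\ge\sigma_Se^{c/k-\epsilon}$. Start from any set of size $m+1$, for which $\sigma_S\ge1/n$ by (6), and apply this step for $k=m,m-1,\dots,2$.

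*Part 3.* Choose $c_0$ so that $2(\cosh c-1)\ge c^2e^{c/2}$ for $c\ge c_0$. Consider any valid pair with $ct>\epsilon$. Then $2\epsilon<c$, so Part 1 gives $\sigma_S\ge1/n$ and
$$\epsilon\ge e^{-\epsilon}(e^\epsilon-1)\ge2\sigma_S(\cosh c-1)e^{-ct}\ge\sigma_Sc^2e^{-c_0t}.$$
For $c\le c_0$, the last step uses $2(\cosh c-1)\ge c^2$. Maximizing $ct-\sigma_Sc^2e^{-c_0t}$ over $c$ completes the proof. $\square$

*Proof of Theorem 5.*

*Part 1.* Join a point of $K$ that predicts label $1$ to a point that does not. By connectedness, some point of this segment lies in the closure of both kinds of points. At that point $s_1$ is maximal, so $s_1\ge1/n$. Apply (3) with $p=e_1$ along a sequence that converges to it and does not predict $1$. Since $\mathcal C_p^*(K)\ge0$, we get $c-\epsilon\le\log n$. Thus $\mathcal T_K(1)\le\log n$, and the claim follows by convexity.

*Part 2.* By Parts 1 and 2 of Lemma 10,
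$$\epsilon e^\epsilon\ge e^\epsilon-1\ge\frac{c^2}n\,e^{c(H_m-1)-(m-1)\epsilon}.$$
Divide by $e^\epsilon$ and use $m\epsilon<c$.

*Part 3.* By symmetry, $a_k=\log(n\sigma_S)$ depends only on $k=|S|$. Call $r\ge0$ *feasible for $k$* if $r\mathbf 1_S\in K+\mathbb R\mathbf 1$ when $|S|=k$. Averaging over all permutations shows that $0$ is feasible. By convexity, the feasible values form an interval.

Averaging $u\in K$ over the permutations that preserve $S$ does not decrease $\min_{i\in S}\log s_i(u)$, by concavity. The average is constant on $S$ and on its complement. If it is smaller on $S$, a constant vector does better. Hence
$$a_k=\sup_{r\text{ feasible for }k}\varphi_k(r),\qquad\varphi_k(r)=r-\log\Big(1+\frac{k(e^r-1)}n\Big).$$

Let $(c,\epsilon)$ be valid. Let $S$ consist of the last $k+1$ labels, and let $r$ be feasible for $k+1$. The vector $r\mathbf 1_S$ predicts $n\in S$. Theorem 3, with $q$ uniform on $S\setminus\{n\}$, gives
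$$a_k\ge a_{k+1}+c/k-\epsilon\qquad(1\le k<n).\tag{7}$$

We next prove an inequality in the other direction. Let $r$ be feasible for $m<n$, and put $a=\varphi_m(r)$. Then $0\le a\le\min\{r,\log(n/m)\}$. Averaging over $m+1$ coordinates shows that $mr/(m+1)$ is feasible for $m+1$. Hence so is $r'=ma/(m+1)$. Since $e^{r'}\le n/m$, we have $\varphi_{m+1}(r')\ge r'-\log3$. Therefore
$$a_{m+1}\ge\tfrac m{m+1}a_m-\log3.\tag{8}$$

Combining (8) with (7) for $k=m$ gives $a_m\ge(m+1)(c/m-\epsilon-\log3)$. Applying (7) for $k=m-1,\dots,1$ then gives
$$\log n\ge a_1\ge c\,(1+H_m)-2m\epsilon-(m+1)\log3.$$
Dividing by $2m$, we obtain $\mathcal T_K(t_m)\le\frac{\log n}{2m}+\log3$ for $1\le m\le n-1$.

The affine function $t\mapsto(t-\frac1{2N})/H_N$ is at most $\kappa$. It equals $\frac1{2N}$ at $t_N$ and, for $N\ge2$, it equals $\frac1{2(N-1)}$ at $t_{N-1}$. The convexity of $\mathcal T_K$ on each interval $[t_N,t_{N-1}]$ completes the proof. $\square$

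### A.3 The optimal error transformation (Theorem 2)

**Elementary estimates.** The function $\kappa$ is positive and non-decreasing, and $\kappa(t)\le t$, so $L\ge1$. A maximizer $N$ in its definition satisfies $N>1/(2t)$, so $L(t)\ge H_N\ge\log\frac1{2t}$. Taking $N=\lceil t^{-1}\log(1/t)\rceil$ gives a matching upper bound as $t\to0$. Thus $L(t)\sim\log(1/t)$ as $t\to0$, and $L(t)\asymp\log(2/t)$ on $(0,1]$. Here $\asymp$ denotes equality up to universal constant factors.

For $L>0$, the substitution $z=cL$ gives
$$F_n(t,L):=\max_{c\ge0}\Big\{ct-\frac{c^2e^{cL}}n\Big\}=\frac tL\,\omega(ntL),\qquad\omega(x)=\max_{z\ge0}\Big\{z-\frac{z^2e^z}x\Big\}.$$
The function $\omega$ is positive and non-decreasing, and it has the following asymptotics.

- We have $\omega(x)\le x/4$. Taking $z=x/2$ shows that $\omega(x)\sim x/4$ as $x\to0$.
- A maximizer satisfies $ze^z<x$, so $\omega(x)\le\max\{1,\log x\}$. Taking $z=\log x-2\log\log x$ shows that $\omega(x)\sim\log x$ as $x\to\infty$.

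Hence $\omega(x)\asymp\log(1+x)$, and $\Psi_n(t)=F_n(t,L(t))$ is of the order (1). Moreover, $F_n(t,L)$ is non-increasing in $L$, while $LF_n(t,L)$ is non-decreasing. Therefore
$$F_n(t,L')/F_n(t,L)\ \text{ lies between }\ 1\ \text{ and }\ L/L'.\tag{9}$$

**Two lower bounds.** The first part of Theorem 4 gives
$$\mathcal T_n^{\rm sym}(t)\ge F_n(t,H_{n-1}).\tag{10}$$
In the second part, take $N$ attaining $\kappa=\kappa(t)$, and $c=\log(n\kappa)/H_N$. This gives
$$\mathcal T^{\rm sym}_n(t)\ge\kappa\log(n\kappa)-\kappa.\tag{11}$$
This choice requires $n\kappa>1$, but (11) is trivial otherwise.

**Parts 1 and 2.** Consider any sequence of pairs $(n,t)$ with $n\to\infty$. By passing to a subsequence, we may assume that $t$ converges and that $\log(1/t)/\log n\to\alpha\in[0,\infty]$.

We first show that $\mathcal T_n^{\rm sym}(t)\ge(1-o(1))\Psi_n(t)$.

- If $\alpha\ge1$, then $H_{n-1}\le(1+o(1))L(t)$. The claim follows from (9) and (10).
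- If $\alpha<1$, then $\log(nt)\sim(1-\alpha)\log n$ and $1\le L(t)=O(\log n)$. Both $\Psi_n(t)$ and the right side of (11) are then equivalent to $\kappa(t)\log(nt)$.

For the upper bound, suppose first that $t\to0$. Let $m=\min\{n,\lfloor1/t\rfloor\}-1$, which tends to infinity. Every valid pair with $ct>\epsilon$ satisfies $(m+1)\epsilon<c$. By Theorem 5(2),
$$\mathcal T^{\rm all}_n(t)\le F_n(t,H_m-2).$$

- If $\alpha\le1$, then $H_m-2\sim L(t)$. By (9), the right side is $(1+o(1))\Psi_n(t)$.
- If $\alpha>1$, then $ntL(t)\to0$, so $\Psi_n(t)\sim nt^2/4$. The right side is at most $nt^2/4$.

Since $\mathcal T_n^{\rm sym}\le\mathcal T_n^{\rm all}$, this proves Part 2, and Part 1 along sequences with $t\to0$.

If $t$ has a positive limit, then $t\ge t_{n-1}$ eventually, and $\kappa(t)$ is bounded away from zero. Theorem 5(3) gives $\mathcal T_n^{\rm sym}(t)\le\kappa(t)\log n+\log3\sim\Psi_n(t)$. This completes Part 1.

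**Part 3.** The lower bound follows from (10) and $\omega(x)\sim x/4$. The upper bound is Lemma 10(3).

**Part 4.** By Parts 1 and 2, there are $n_0$ and $\tau>0$ such that, for $n\ge n_0$, we have $\mathcal T_n^{\rm sym}\ge\Psi_n/2$ on $(0,1]$ and $\mathcal T_n^{\rm all}\le2\Psi_n$ on $(0,\tau]$. On $[\tau,1]$, Theorem 5(1) gives $\mathcal T_n^{\rm all}(t)\le\log n=O(\Psi_n(t))$.

For each of the finitely many $n<n_0$, the functions $\mathcal T_n^{\rm sym}$, $\mathcal T_n^{\rm all}$ and $\Psi_n$ are all of order $t^2$ on $(0,1]$. This follows from (10), Part 3, Theorem 5(1) and the estimates on $\omega$. $\square$

### A.4 Consequences (Corollaries 6 and 7)

*Proof of Corollary 6.* Since $\frac1i\le\log\frac{2i+1}{2i-1}$, we have $e^{H_N}\le2N+1$. Theorem 4(2) with $N=\lceil n^{1/(1+c)}\rceil$ therefore gives $\epsilon=O(n^{-1/(1+c)})$.

For $c=1$, it gives $\epsilon\le\frac1{2N}+\frac{2N}n$. This is at most $3/\sqrt{2n}$ when $\sqrt{n/2}\le2N\le\sqrt{2n}$. The displayed bound follows by taking expectations in (3).

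For the lower bound, let $(c,\epsilon)$ be valid, and let $m=\lfloor n^{1/(1+c)}\rfloor\in[1,n-1]$. If $(m+1)\epsilon\ge c$, then $\epsilon\ge\frac c2n^{-1/(1+c)}$. Otherwise, Theorem 5(2) and $e^{H_m}\ge m+1$ give $\epsilon\ge c^2e^{-2c}n^{-1/(1+c)}$. $\square$

*Proof of Corollary 7.* Suppose that $\mathcal T_K\ge\gamma\,\mathcal T_n^{\rm sym}$. At $t=n^{-1/2}$, Theorem 2 gives $\mathcal T_n^{\rm sym}(t)\sim t$. For large $n$, there is therefore a valid pair with $ct-\epsilon\ge\gamma t/2$. In particular, $c\ge\gamma/2$ and $\sqrt n\,\epsilon<c$.

Apply Lemma 10(2) with $m=\lfloor\sqrt n\rfloor-1$. It yields a set $S$ of two labels with
$$n\sigma_S\ge e^{c(H_m-2)}\ge e^{\gamma(H_m-2)/2},$$
which exceeds $1/\gamma$ for large $n$. By Lemma 10(3), $\limsup_{t\to0}\mathcal T_K(t)/t^2<\gamma n/4$. This contradicts Theorem 2(3). $\square$

## B Proof for comp-sum and constrained losses (Theorem 8)

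**Expansion.** For $u\in V$ near $0$, both losses have the form
$$\ell(u,y)=\ell_0-au_y+\frac\beta2\|u\|^2-\frac\rho2\Big(u_y^2-\frac{\|u\|^2}n\Big)+o(\|u\|^2).\tag{12}$$
For a comp-sum loss, this follows from $ns_y(u)=1+u_y+\frac12u_y^2-\frac1{2n}\|u\|^2+o(\|u\|^2)$, with
$$a=-\frac{\Phi'(1/n)}n,\qquad\beta=\frac{\Phi''(1/n)}{n^3},\qquad\rho=a-\frac{\Phi''(1/n)}{n^2}.$$
For a constrained loss, it follows from $\sum_{i\ne y}u_i=-u_y$, with
$$a=-\Phi'(0),\qquad\beta=\Big(1-\frac1n\Big)\Phi''(0),\qquad\rho=\Phi''(0).$$
In both cases $a,\beta>0$ and $\rho\ge0$. The theorem asserts that $\mathcal T_n^{\rm sym}(t)\sim a^2t^2/(4\beta)$.

**Lower bound.** Let $b=at/(2\beta)$ and $K=Z_b$. Since $Z_b=bZ_1$ is bounded, all its points have norm $O(t)$. Fix $u\in K$ and $p\in\Delta$. Let $j=\hat u$, and let $y$ maximize $p_y$. We may assume that $y\ne j$, since the left side of (3) vanishes otherwise. Put
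$$g=p_y-p_j,\qquad\delta=u_j-u_y\ge0,\qquad\mu=\max\{b,\delta\},\qquad v=u+\mu(e_y-e_j).$$
Then $v\in K$. This follows from Lemma 9 if $\mu=b$, and from symmetry if $\mu=\delta$.

Let $\lambda=\beta-\rho(p_y-1/n)\le\beta$. By (12),
$$\mathcal C_p(u)-\mathcal C_p(v)=a\mu g-\lambda\mu(\mu-\delta)-\rho g\Big(\frac{\mu^2}2-\mu u_j\Big)+o(t^2),$$
uniformly in $u$ and $p$. We have $0\le\mu(\mu-\delta)\le b^2$, $u_j\ge0$ and $b\le\mu=O(t)$. Hence the right side is at least $(a-O(t))\,bg-\beta b^2-o(t^2)$.

A pair of the form $\big((a-O(t))b,\ \beta b^2+o(t^2)\big)$ is thus valid for $K$. It follows that
$$\mathcal T_K(t)\ge abt-\beta b^2-o(t^2)=\frac{a^2t^2}{4\beta}-o(t^2).$$

**Upper bound.** Let $K\subseteq V$ be symmetric and admissible, so that $0\in K$. Let $p=te_1+(1-t)\mathbf 1/n$. Since $\mathcal C_p(0)=\ell_0$, we can choose $u\in K$ with
$$\mathcal C_p(u)\le\min\{\ell_0,\ \mathcal C_p^*(K)+t^3\}.$$

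As the loss is non-negative, $\mathcal C_{\mathbf 1/n}(u)\le\ell_0/(1-t)$. The function $\mathcal C_{\mathbf 1/n}$ is convex in $s(u)$ for a comp-sum loss, and convex in $u$ for a constrained loss. By (12), it has a strict local minimum at $u=0$, with value $\ell_0$. Hence $u\to0$ as $t\to0$, uniformly in $K$.

By (12) again,
$$\mathcal C_p(u)=\ell_0-atu_1+\tfrac\beta2(1+o(1))\|u\|^2.$$
Since $\mathcal C_p(u)\le\ell_0$, this gives $\|u\|=O(t)$.

Let $\bar u\in K$ be obtained from $u$ by averaging its first two coordinates, and put $d=(u_1-u_2)/2$. By the tie-breaking rule, $\bar u$ does not predict label $1$, so its zero-one conditional regret is $t$. Its surrogate conditional regret is at most
$$\mathcal C_p(\bar u)-\mathcal C_p(u)+t^3=atd-\beta d^2+o(t^2)\le\frac{a^2t^2}{4\beta}+o(t^2).$$
By (3), this bounds $ct-\epsilon$ for every valid pair, uniformly in $K$. $\square$
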